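# A Quadratic Price for Efficient PAC Reinforcement Learning in Regular Decision Processes, Assuming Noisy Parity Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Ronca and De Giacomo showed that a regular decision process can be PAC-learned in time polynomial in its number of states $n$ and in the inverses of its reachability $\rho$, degree of determinism $\eta$, and distinguishability $\mu$. We ask how few actions suffice to learn a policy that is near-optimal on every possible history. The agent is given bounds on these four parameters, and all other parameters are fixed. When $\rho,\eta,\mu$ are inverse powers of $n$, the answer for unbounded computation is $\widetilde\Theta(n/(\rho\eta\mu^2))$. For polynomial time it is $n^{2\pm o(1)}/(\rho\eta\mu^2)$, provided that noisy parity in dimension $\ell$ is hard for circuits of size $2^{\ell^\xi}$ for some $\xi>1/2$. Polynomial hardness of noisy parity already implies that the exponent $2$ of $n$ is optimal.

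## 1 Introduction

Regular decision processes (RDPs) describe environments whose dependence on the past is carried by a finite transducer [Brafman and De Giacomo, 2019]. Ronca and De Giacomo [2021] proved that they admit polynomial-time PAC reinforcement learning (RL). Given a bound $n$ on the number of states, and for a fixed action set, accuracy, discount and reward range, their analysis asks for

$$\widetilde O\left(\frac{n|\Sigma|}{\rho\eta}\left(\frac1{\mu^2}+n^2|\Sigma|^2\right)\right)$$

episodes of expected length $O(n)$. Here $\Sigma$ is the set of possible action-observation-reward triples. They also show that none of their parameters can be dropped, relying on the hardness of noisy parity in the case of $\mu$. This leaves open what the best polynomial is.

We show that the answer depends on whether the agent must run in polynomial time. Without that requirement, $\widetilde O(1/(\rho\eta\mu^2))$ episodes of length about $n$ suffice, so the number of episodes grows only logarithmically with $n$. In polynomial time, $n$ times as many episodes suffice. Both algorithms are given bounds on $n,\rho,\eta,\mu$.

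Our main result is that the extra factor is necessary. If noisy parity is subexponentially hard with exponent above $1/2$, the bound of $n^2/(\rho\eta\mu^2)$ actions is optimal in all four parameters at once, up to an arbitrarily small power of $n$, whenever $\rho,\eta,\mu$ are inverse powers of $n$. Polynomial hardness suffices to exclude every bound of the form $n^{2-c}\cdot\mathrm{poly}(1/\rho,1/\eta,1/\mu)$. We also prove an unconditional lower bound, which shows without any cryptographic assumption that $\mu$ is a necessary parameter.

Noisy parity was first encoded in probabilistic automata by Kearns et al. [1994]. Their automata have exponentially small distinguishability, and so do the RDPs derived from them in [Ronca and De Giacomo, 2021]. Our instances lie inside the efficiently learnable class. Later work on RDPs studies guided exploration [Ronca et al., 2022], offline upper bounds and an information-theoretic offline lower bound [Cipollone et al., 2023], other notions of distinguishability [Deb et al., 2025], and identifiability [Murjani and Patel, 2026]. To the best of our knowledge, none of it separates the experience needed by efficient and inefficient agents on distinguishable RDPs.

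Separations of this kind were introduced for concept learning in [Decatur et al., 1999; Servedio, 2000]. Computational limits on sample size appear in sequence prediction [Sharan et al., 2018], and noisy parity has been used to separate exploration from regression [Golowich et al., 2024]. We credit individual techniques where we use them.

The appendix contains all proofs.

## 2 Preliminaries

**Regular Decision Processes.** We use the model of [Ronca and De Giacomo, 2021]. There are $|A|\ge2$ actions, a finite set of observations, rewards in $[0,R_{\max}]$, a discount $\gamma\in(0,1)$, and a transducer with initial state $q_0$. In state $q$, an action $a$ produces a random observation $s$ and a reward determined by $(q,a,s)$. The next state is $\tau(q,s)$. The agent does not see states.

An *edge* is a triple $(q,s,\tau(q,s))$ such that $s$ has positive probability at $q$ under some action. A *history* is a string of observations, and it is *possible* if it follows edges from $q_0$. A *trace* is a string of action-observation-reward triples. A policy maps histories to distributions over actions. It is *$\epsilon$-optimal* if its discounted value is within $\epsilon$ of the optimum on every possible history.

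**Parameters.** The *view* $P_q$ of a state $q$ gives the probability $P_q(t)$ of each trace $t$ from $q$ under uniformly random actions. For $\mu\le1/|A|$, the class $\mathcal C(n,\rho,\eta,\mu)$ consists of the RDPs with at most $n$ states such that:

- under uniform actions, each state is visited within $n$ steps with probability at least $\rho$;
- each non-zero observation probability is at least $\eta$;
- any two distinct states satisfy $\max_t|P_q(t)-P_{q'}(t)|\ge\mu$.

Our lower-bound instances have exactly $n$ states.

**Noisy Parity.** For a uniform secret $\omega\in\mathbb F_2^\ell$, an *LPN sample* is a pair $(Z,\langle Z,\omega\rangle+e)$, where $Z$ is uniform and $e$ is Bernoulli$(1/4)$. LPN is *$T(\ell)$-hard* if circuits of size $T(\ell)$ have advantage $o(1)$ in telling such samples from samples with uniform labels. It is *polynomially hard* if this holds for all polynomials $T$ (cf. [Blum et al., 1993]). The best known attacks take time $2^{O(\ell/\log\ell)}$ [Blum et al., 2003]. Hardness beyond $2^{O(\sqrt\ell)}$ is assumed, for instance, in [Yu and Zhang, 2016].

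Throughout, $\log$ has base two, and $\widetilde O$ hides factors polylogarithmic in the parameters and in $1/\delta$.

## 3 The Cost of PAC-RL in RDPs

**Definition 1.** A *learner* receives $A,\gamma,R_{\max},\epsilon,\delta$ and $n,\rho,\eta,\mu$. It chooses actions adaptively and may start a new episode at any time. On every RDP in $\mathcal C(n,\rho,\eta,\mu)$, it must return an $\epsilon$-optimal policy with probability at least $1-\delta$. We count its episodes and action steps in the worst case.

A learner is *efficient* if its running time is polynomial in $n$, $1/\rho$, $1/\eta$, $1/\mu$, $|A|$, $R_{\max}/\epsilon$, $1/(1-\gamma)$ and $\ln(1/\delta)$, and its policy can be executed in polynomial time.

The agents of Ronca and De Giacomo receive less information and keep returning policies. Halting such an agent at its guaranteed convergence time gives a learner, so our lower bounds apply to these agents too.

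Let
$$N_\epsilon=\frac{|A|}{\rho}\left(1+\frac{R_{\max}^2}{\epsilon^2(1-\gamma)^6}\right).$$
This term pays for estimating values once the transducer is known. We do not optimise it.

**Theorem 1.** *Using episodes of length $n+1+\lceil\log(1/\mu)\rceil$:*

*(a) there is a learner that uses $\widetilde O\big(1/(\rho\eta\mu^2)+N_\epsilon\big)$ episodes;*

*(b) there is an efficient learner that uses $\widetilde O\big(n/(\rho\eta\mu^2)+N_\epsilon\big)$ episodes.*

All lower bounds below use two actions, rewards in $\{0,1\}$, $\epsilon=1/20$, and any fixed $\gamma$. Thus $N_\epsilon=O(1/\rho)$. The first one matches part (a).

**Theorem 2.** *Let $\mu\le1/8$ and $M=\lceil2\log(1/\mu)\rceil$. Suppose $\rho,\eta\le1/(4M+4)$, $n\ge4M+2\log(1/\rho)+10$, and $\delta<1/4$. Every learner needs at least $\ln(1/(4\delta))/(72\rho\eta\mu^2)$ episodes, and at least $n/2$ times that many action steps.*

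Taking $\rho=\eta=1/(4M+4)$ and $n=O(M)$ gives a bound exponential in $n$. Hence $\mu$ cannot be dropped even with unlimited computation.

Our main theorem matches part (b). In the next two statements, $\delta=1/10$.

**Theorem 3.** *Assume that LPN is $2^{\ell^\xi}$-hard for some $\xi>1/2$. Fix $c,c_1,c_2,c_3>0$, and let $\rho=n^{-c_1}$, $\eta=n^{-c_2}$, $\mu=n^{-c_3}$. Every efficient learner needs, for all large $n$, at least*
$$\frac{n^{1-c}}{\rho\eta\mu^2}\ \text{ episodes}\qquad\text{and}\qquad\frac{n^{2-c}}{\rho\eta\mu^2}\ \text{ action steps.}$$

The exponent of $n$ alone follows from weaker assumptions.

**Theorem 4.** *Fix $c\in(0,1)$ and an efficient learner. For all large $n$, it needs at least $n^{1-c}$ episodes and $n^{2-c}$ action steps in each of these cases:*

*(a) LPN is polynomially hard, $\rho=1/4$, and $\eta=\mu=n^{-c}$;*

*(b) LPN is $2^{\ell^\xi}$-hard for some $\xi\in(0,1)$, $\rho=1/4$, and $\eta=\mu=(\log n)^{-c'}$, where $c'$ depends on $c$, $\xi$ and the learner.*

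In case (b), an unbounded learner needs only $\mathrm{polylog}(n)$ episodes.

## 4 Lower Bounds via Register Machines

Every state of a hard instance must affect the next few observations, and one episode must be able to visit most states. We therefore let a hidden register influence every observation slightly, while the register is continually scrambled. Only the beginning of an episode, when the register is known, will help an efficient agent.

**The Core.** Time is divided into *blocks* of $w$ steps, *rounds* of $K$ blocks with $K$ odd, and *cycles* of $J$ rounds. A cycle has $\Lambda=JKw$ steps. Its $b$-th block has a table
$$f_b:\{0,1\}^w\times\{0,\dots,B\}\to\mathbb F_2^d.$$

A core state consists of the position $p\in[\Lambda]$ in the cycle, the bits $u$ read so far in the current block, and words $W_1,\dots,W_K\in\mathbb F_2^d$. Initially $p=1$, $u$ is empty, and all words are zero.

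We fix $V=\Lambda Kd+1$ *probe vectors* in $\mathbb F_2^d$. They are $\phi_{p,i,j}$ for $(p,i,j)\in[\Lambda]\times[K]\times[d]$, and one further vector $\phi_*$. We require that any $k$ of them are linearly independent, and that $\phi_{p,i,1},\dots,\phi_{p,i,d}$ is a basis for each $(p,i)$.

At each step, regardless of the action, the core independently draws:

- a uniform bit $x$;
- a value $v$, which is $0$ with probability $\sigma$ and otherwise uniform in $[B]$;
- a uniform pair $(i,j)$, with a *probe bit* that equals $\langle\phi_{p,i,j},W_i\rangle$ with probability $1/2+\beta/4$;
- if $p=\Lambda$, a *quiz bit* that equals $\langle\phi_*,W_1\rangle$ with probability $3/4$.

The observation lists $p$, $u$ and everything drawn. The actions are $0$ and $1$. The reward is $1$ if there is a quiz bit and the action equals it, and $0$ otherwise.

Then $x$ is appended to $u$, and $p$ advances cyclically. When block $b$ ends, the core performs a *lookup*: if this is the $i$-th block of its round, it adds $f_b(u,v)$ to $W_i$ and empties $u$. When a round ends, every word is then replaced by the sum of all $K$ words.

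Since $K$ is odd, the following invariant holds:

$$W_i=\sum(\text{lookups of completed rounds})+(\text{the }i\text{-th lookup of the current round, if already made}).\tag{1}$$

A *run* is a sequence of observations of the core from its initial state.

**Example 1.** Let $K=3$, and let the first lookups return $y_1,y_2,y_3$. The words go from $(0,0,0)$ to $(y_1,0,0)$ and $(y_1,y_2,0)$, and then all become $y_1+y_2+y_3$. A first-round probe concerns at most one table entry. Every later probe is masked by a sum of entries.

**The RDP.** The core is preceded by a corridor of $\lfloor n/2\rfloor$ states, each of which emits its own name. The last $g$ corridor states also emit a fair coin. Heads leads onwards. Tails leads to a dead-end chain of states that emit their names, ending in a self-loop. We keep only reachable core states, and choose the length of the chain so that there are exactly $n$ states.

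Table 1 gives the two settings we use. The constants $k$ in Setting I and $H$ in Setting II are chosen large enough in the analysis.

| | Setting I (Theorem 3) | Setting II (Theorem 4) |
|---|---|---|
| auxiliary | $\kappa=\min(c,c_2,c_3,1)/15$, $w'=\lfloor\kappa\log n\rfloor$, $\Delta=2^{w'}$ | any $\ell\ge\log^2n$ with $\ell^{H+2}\le n^{c/48}$ |
| $k$ | constant | $\lfloor c\log n/(12\log\ell)\rfloor$ |
| $d$ | $\lceil4k\log\log n\rceil$ | $\lceil5k\log\ell\rceil$ |
| $K$ | largest odd number with $K(d+1)\le w'$ | $1$ |
| $J$ | $k+2$ | $(k+3)\ell$ |
| $w$ | $\lfloor\log n\rfloor-2w'$ | $\lfloor(1-c/2)\log n\rfloor$ |
| $\sigma,\ B$ | $1/\Delta,\ \lfloor1/(\eta\Delta)\rfloor$ | $1/2,\ 1$ |
| $\beta$ | $\mu\Delta^2$ | $\ell^{-H}$ |
| $g$ | $\lfloor\log(1/\rho)\rfloor-1$ | $1$ |

*Table 1: Parameters of the hard instances.*

Call the tables *balanced* if, for all $b$ and $v$, the function $f_b(\cdot,v)$ takes each value on at least a $2^{-d-1}$ fraction of its inputs.

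**Lemma 1.** *In both settings, for large $n$, the probe vectors exist and uniformly random tables are balanced with probability $1-o(1)$. With balanced tables, the RDP belongs to*
$$\mathcal C\left(n,\ 2^{-g-1},\ \frac{\min(\sigma,1/(2B))}{32Kd},\ \frac{\sigma\beta}{16Kd}\right).$$

## 5 Hardness Analysis

We produce the agent's experience from LPN samples.

**Definition 2.** A *simulator* for $N$ runs of length $L\ge\Lambda$ is a randomised circuit of size $n^{O(1)}$ whose input is a list of labelled vectors. It aborts with probability $o(1)$, independently of its input. Otherwise it outputs $N$ sequences of $L$ observations, subject to two conditions:

1. On LPN samples, its output is within total variation $o(1)$ of $N$ independent runs that share uniformly random tables.
2. On uniform labels, the first quiz bit of the last sequence is uniform, given the other sequences and the earlier observations of the last one.

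A near-optimal policy predicts the quiz bit. Moreover, each visit to the core costs about $2^g$ walks along the corridor. Call an episode *long* if it has more than $n/4$ steps.

**Lemma 2.** *Let $L=n^{O(1)}$, and suppose there is a simulator for $N$ runs of length $L$. Suppose a learner with $\epsilon=1/20$ and $\delta=1/10$ handles all balanced instances in time $L$, returns a policy executable in polynomial time, and uses at most $2^gN/10$ long episodes. Then a circuit of size $n^{O(1)}$ distinguishes LPN with advantage at least $1/10-o(1)$.*

A probe bit can be generated as follows. With probability $\beta$ the step is *flagged*, and the bit is correct with probability $3/4$. Otherwise the bit is uniform. Flags are rare, so the register is scrambled completely between small clusters of them. We can then turn each flagged probe into one LPN sample by adding linear functions of the secret to the tables.

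Absorbing such linear functions follows the idea behind circular security in [Applebaum et al., 2009]. Sums of random lookups are used as masks in [Bellare et al., 1999], and Bangachev et al. [2025] reduce LPN in small dimension to sparse noisy equations.

The first round is the obstacle, because nothing has been scrambled yet. Handling it by flags would gain only a factor $1/\beta$. Instead, we use the fact that first-round probes concern single entries. After $m$ probes of an entry, with $m$ well below $1/\beta^2$, a suitable coupling leaves the entry *exactly* uniform with high probability. The secret can be planted in those entries.

**Lemma 3.** *Fix $C\ge1$. In Setting I with $k$ large enough, there is a simulator for $N=\Omega(n^{1-14\kappa}/(\eta\mu^2))$ runs of length $n^C$, from LPN in dimension $\ell=\Theta(\log^2n/(\log\log n)^2)$.*

The dimension is small because the state must store all $K$ lookups of a round. This is why Theorem 3 needs $\xi>1/2$. With a single word we can use a larger dimension, at the cost of the sharp dependence on $\mu$.

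**Lemma 4.** *Fix $C\ge1$. In Setting II with $H\ge3+24(C+2)/c$, there is a simulator for $N=2^w$ runs of length $n^C$, from LPN in dimension $\ell$.*

## 6 Matching Algorithms

Both algorithms act uniformly at random and recover $\tau$ exactly. Put
$$D=\lceil\log(1/\mu)\rceil,\qquad E=\frac{n|A|}{\eta},\qquad m=\left\lceil\frac{C_0D\ln(E/\delta)}{|A|\mu^2}\right\rceil,$$
where $C_0$ is a large absolute constant. There are at most $E$ edges. Traces longer than $D$ have probability below $\mu$, so we compare views in the maximum norm over traces of length $1,\dots,D$. Episodes have length $n+1+D$.

**State Merging.** The efficient algorithm is the usual state-merging scheme [Ron et al., 1998; Clark and Thollard, 2004], run on a stream of episodes as in [Balle et al., 2014]. It first estimates the view of $q_0$ from $m$ episodes.

In each further episode, it follows resolved edges for up to $n+1$ steps. At the first unresolved pair $(q,s)$, it puts the $D$ triples that follow $s$ into a bucket for that pair. A bucket with $m$ traces is resolved. Its edge is directed to a known state whose empirical view is within $\mu/2$ of the bucket's, or to a new state if there is none.

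**Lemma 5.** *With probability at least $1-\delta/2$, state merging recovers $\tau$ within $O(Em/\rho)$ episodes.*

**A Tournament.** State merging uses one position per episode. The unbounded algorithm uses all positions. It draws two samples $X_1,X_2$ of $\lceil8m|A|/(\rho\eta)\rceil$ episodes each.

A *candidate* is a partial deterministic automaton over observations with at most $n$ states, satisfying two conditions:

1. Each state is visited within $n$ steps in at least $m$ episodes of $X_1$. Its empirical view is computed after its first visit in the first $m$ such episodes.
2. Distinct states have empirical views more than $\mu/2$ apart.

A candidate is *admissible* if it can read the first $n+1$ observations of every episode of $X_2$, and in doing so uses each of its edges at least $m$ times in total.

States of two candidates *agree* if their empirical views are within $\mu/4$. Run both candidates on $X_2$. At a position $i\in\{0,\dots,n+1\}$ where their states disagree, let $\hat P,\hat P'$ be the two views. Let $t$ be the first trace, in a fixed order, on which these differ by more than $\mu/4$. The first candidate scores

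$$\operatorname{sign}\big(\hat P(t)-\hat P'(t)\big)\left(\mathbf 1[t\text{ follows position }i]-\frac{\hat P(t)+\hat P'(t)}2\right).\tag{2}$$

The algorithm returns an admissible candidate whose total score is positive against every non-isomorphic admissible candidate.

A plain union bound over candidates would cost a factor $n$. However, a rival that differs from $\tau$ in $j$ edges disagrees with it at $\Omega(jm)$ positions, and there are only $E^{O(j)}$ such rivals. This is the localisation principle for families of tests [Le Cam, 1973; Birgé, 1983], applied to edges.

**Lemma 6.** *With probability at least $1-\delta/2$, the tournament returns $\tau$ up to isomorphism.*

## 7 Discussion

State merging discards an episode shortly after it leaves the known part of the transducer. The discarded data contains enough information to save a factor $n$. Under the assumption of Theorem 3, and in its parameter range, no efficient learner can use that data to save any fixed power of $n$ in the worst case. Guided exploration does not help either, since actions have no effect on observations in our instances.

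Our results leave three questions open. We have not determined the best dependence on $|A|$, $\epsilon$ and $\gamma$. Our algorithms use bounds on $n,\rho,\eta,\mu$, whereas the main algorithm of Ronca and De Giacomo needs none. Finally, our hard instances have polynomially many observations, and we have not treated alphabets of constant size.

## A Proofs

### A.1 Proof of Lemma 1

In Setting I we have $V\le\log^4n$ and $2^{w+K(d+1)}\le n/\Delta$. In Setting II we have $\Lambda\le\ell^3$, $V\le\ell^5$ and $2^d\le2n^{5c/12}$. Hence, in both settings and for large $n$,
$$2^d\ge V^k,\qquad 8\Lambda\,2^{w+K(d+1)}\le n,\qquad 2^{w-d}=n^{\Omega(1)},\qquad g\le n/8.$$

*Probe vectors.* Choose them one at a time. Avoid the span of the earlier vectors with the same $(p,i)$, which has at most $2^{d-1}$ elements. Also avoid all sums of fewer than $k$ earlier vectors, of which there are at most $V^{k-1}<2^{d-1}$. A choice always remains.

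*Balance.* By a Chernoff bound, the failure probability is at most $JK(B+1)2^d\exp(-2^{w-d}/8)=o(1)$.

*Reachability.* The core has at most $\Lambda2^{w+Kd}\le n/16$ states, so the dead-end chain is well defined. Its states are visited within $n$ steps with probability at least $1/2$. Corridor states are visited with probability at least $2^{-g}$.

Consider a reachable core state in which $i<K$ lookups of the current round have been made. By (1), its last $K-i$ words equal a common value $z$. Take two consecutive cycles and condition on everything before them. The second cycle visits the state if the last lookup of the preceding round produces the sum $z$, the next $i$ lookups take prescribed values, and the next bits spell $u$. By balance, this has probability at least $p_0=2^{-w-K(d+1)}$.

After the corridor there is time for at least $2/p_0$ disjoint pairs of cycles. So the state is visited within $n$ steps with probability at least $2^{-g}(1-e^{-2})\ge2^{-g-1}$.

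*Degree of determinism.* The draws of $x$, $v$, $(i,j)$, the probe bit and the quiz bit have probabilities at least $1/2$, $\min(\sigma,1/(2B))$, $1/(Kd)$, $1/4$ and $1/4$, respectively. Outside the core, non-zero probabilities are at least $1/2$.

*Distinguishability.* Two distinct core states with the same $(p,u)$ differ in some word $W_i$. By the basis property, they differ on some $\langle\phi_{p,i,j},W_i\rangle$. Consider action $0$, $x=v=0$, this pair $(i,j)$, and probe bit $0$. The probabilities of this event in the two states differ by $\sigma\beta/(8Kd)$. The event consists of at most two traces, so one of them has a gap of at least $\sigma\beta/(16Kd)$.

Any other two states emit disjoint sets of observations, and each state has a one-step trace of probability at least $\sigma/(16Kd)$. ∎

### A.2 Proof of Lemma 2

Run the simulator, and then run the learner for at most $L$ steps. Generate the corridor and the dead end directly. When an episode enters the core, use the next of the first $N-1$ sequences, and compute rewards from the quiz bits. This is valid because observations do not depend on actions.

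Apply the returned policy to the history consisting of a successful corridor walk and the first $\Lambda-1$ observations of sequence $N$. Accept if the chosen action equals the next quiz bit. If the simulator aborts, a time bound is exceeded, or the learner enters the core $N$ times, accept with probability $1/2$.

On uniform labels, the acceptance probability is $1/2$.

On LPN samples we may, at a cost of $o(1)$, assume genuine runs with balanced tables. All corridor coins come after step $n/4$. So the expected number of core entries is at most $N/10$, and $N$ entries occur with probability at most $1/10$. The learner fails with probability at most $1/10$.

At the test history, choosing the action other than $\langle\phi_*,W_1\rangle$ loses $1/2$ in expected reward and has no later effect. An $\epsilon$-optimal policy therefore does so with probability at most $2\epsilon=1/10$.

Thus the action equals $\langle\phi_*,W_1\rangle$ with probability at least $7/10-o(1)$. The quiz noise is independent of the action, so we accept with probability at least $1/4+7/20-o(1)=3/5-o(1)$. ∎

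### A.3 Proof of Lemma 3

Let $L=n^C$, $m=\lfloor\beta^{-2}\Delta^{-6}\rfloor$ and $N=\lfloor m2^{w-w'}B/6\rfloor$. Then $\beta\le\Delta^{-13}$, $m\ge\Delta^{20}$, and
$$\Omega\left(\frac{n}{\eta\mu^2\Delta^{14}}\right)\le N\le\frac n{\eta\mu^2}.$$
Here and in A.4, all sampling can be done in polynomial time with exponentially small error.

**Step 1: hidden entries.** Draw uniform tables $F$. For each entry $e$ with $v\ne0$, draw a *record* $Y_e$. For each probe vector $\phi$, the record holds $m$ independent bits, each equal to $\langle\phi,F(e)\rangle$ with probability $1/2+\beta/4$.

Write $Q_y$ for the law of the record when $F(e)=y$. Independently for each such entry, *mark* it with probability $\min_yQ_y(Y_e)/Q_{F(e)}(Y_e)$. Then
$$\Pr[F(e)=y,\ Y_e=Y,\ e\text{ marked}]=2^{-d}\min_{y'}Q_{y'}(Y),$$
which does not depend on $y$. So, given all records, marks and unmarked values, the marked values are independent and uniform.

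Let $U$ be the uniform law on records. We have $\mathrm{KL}(Q_y\|U)\le Vm\beta^2/4$. By Pinsker's inequality,
$$\Pr[e\text{ unmarked}]=\sum_Y\Big(U(Y)-\min_yQ_y(Y)\Big)\le\sum_y\mathrm{TV}(Q_y,U)\le2^d\beta\sqrt{Vm}\le\Delta^{-2}.$$
The last step uses that $2^d\sqrt V$ is polylogarithmic in $n$.

Call the last $w'$ address bits of each block *free*. A *group* consists of the $\Delta$ entries of a table that share $v$ and the non-free address bits. A group is *hidden* if $v\ne0$ and all its entries are marked. A lookup falls in a non-hidden group with probability at most $\sigma+\Delta\cdot\Delta^{-2}=2/\Delta$. These events are independent within a round, since its lookups use different tables.

**Step 2: planting the secret.** Form $\lfloor K/k\rfloor$ disjoint *teams* of $k$ words. From the free bits of an address, form disjoint vectors $u^1,\dots,u^{\lfloor w'/d\rfloor}\in\mathbb F_2^d$. The secret has one coordinate $\omega_{T,j}$ for each team $T$ and each $j\le\lfloor w'/d\rfloor$. This gives the stated dimension.

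If $e$ is in a hidden group of a table that feeds a word of team $T$, set
$$f(e)=F(e)+\sum_j\omega_{T,j}\,u^j.$$
Elsewhere set $f(e)=F(e)$. By Step 1, for every $\omega$, the triple $(f,\text{records},\text{marks})$ has the same law as $(F,\text{records},\text{marks})$. Hence $f$ is uniform, and the records are correctly distributed noisy probes of $f$.

**Step 3: the skeleton.** For all $N$ runs, draw the non-free address bits, the values $v$, and the pairs $(i,j)$. Draw flags for all steps after the first round of each run. Together with Step 1, these choices form the *skeleton*. A *leak* is a flagged probe or a quiz.

Abort unless all of the following hold.

- **(G1)** Any $\Lambda$ consecutive steps of a run contain fewer than $k$ flags, and hence at most $k$ leaks.
- **(G2)** In every completed round, each team makes a lookup in a hidden group.
- **(G3)** Each group with $v\ne0$ is used in the first round of at most $m$ runs.

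Conditions (G1) and (G2) fail with probability at most $NL(\Lambda\beta)^k$ and $NLK(2/\Delta)^k$. Both are $o(1)$ for a large enough constant $k$. In (G3), each group is used at most $m/6$ times in expectation. By a Chernoff bound, (G3) fails with probability at most $n^{O(1)}2^{-m}=o(1)$.

By (1), the noiseless value of a leak $\lambda$ is
$$\langle Z_\lambda,\omega\rangle+o_\lambda,$$
where $o_\lambda$ is its value under the tables $F$. Given the skeleton, $Z_\lambda\in\mathbb F_2^\ell$ is a linear function of the free bits.

**Step 4: the map from free bits to $(Z_\lambda)_\lambda$ is onto.** Different runs, and different coordinates $(T,j)$, involve disjoint free bits. So fix a run, a coordinate $(T,j)$, and a non-empty set $\mathcal L$ of leaks of that run. It suffices to show that the linear form $\sum_{\lambda\in\mathcal L}Z_\lambda[T,j]$ is non-zero.

We choose a leak-free round before the last leak of $\mathcal L$. If that leak is in the first cycle, take the first round. Otherwise, the $\Lambda$ steps ending at that leak contain at least $k+1$ complete rounds. By (G1), one of them has no leak, and we take it.

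In either case, the members of $\mathcal L$ after the chosen round lie within $\Lambda$ consecutive steps. There are between $1$ and $k$ of them, and they use distinct probe vectors. The sum $\phi$ of these vectors is therefore non-zero.

By (G2), team $T$ makes a lookup in a hidden group during the chosen round. Let $u^j$ be the $j$-th free vector of this lookup. Earlier leaks do not depend on $u^j$. By (1), each later leak includes this lookup exactly once. So $u^j$ contributes exactly $\langle\phi,u^j\rangle$ to our linear form, which is therefore non-zero.

**Step 5: the output.** Assign one input sample to each leak. By Gaussian elimination, draw the free bits uniformly subject to each $Z_\lambda$ being the vector of its sample. Then produce the remaining bits as follows.

- For a leak $\lambda$, output the label of its sample plus $o_\lambda$.
- For an unflagged probe after the first round, output a uniform bit.
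- For a first-round probe of a word holding an entry $e$ with $v\ne0$, output an unused bit of $Y_e$ for the relevant probe vector. One exists by (G3).
- Any other first-round probe concerns a zero word or an entry with $v=0$. Its noiseless value is known, so sample it directly.

The input vectors are uniform, so by Step 4 the free bits are uniform given the skeleton and $\omega$. On LPN samples, every leak equals its noiseless value under $f$ plus independent Bernoulli$(1/4)$ noise. With Step 2, this shows that the output can be coupled to equal genuine runs whenever we do not abort.

On uniform labels, the label assigned to the first quiz of the last run affects no other output bit. This gives the second condition of Definition 2. ∎

### A.4 Proof of Lemma 4

Let $L=n^C$. There is now one word, which equals the sum of all previous lookups. Call the first $\ell$ blocks of a cycle its *opening*. Divide the other blocks into $k+2$ *sweeps* of $\ell$ blocks each.

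Draw flags at all steps, including those of the first round. Leaks are again flagged probes and quizzes. Abort if (G1) fails. Since $\ell^k\ge n^{c/24}$, this has probability at most
$$NL(\Lambda\beta)^k\le n^{C+1}\ell^{-(H-3)k}\le1/n.$$

By (G1), each run has a leak-free sweep in its first cycle. Call a leak *early* if it precedes the first such sweep, and *late* otherwise. The *free bits* are the address bits of that sweep and of all later sweeps. Draw all other address bits, all values $v$, and all pairs $(i,j)$. With the flags, they form the skeleton.

An entry is *private* to a run if that run uses it in its first opening and no other run uses it in its first opening. Each table has $2N$ equally likely entries. Given the other runs, each of the $\ell$ lookups of a first opening is thus private with probability at least $1/2$, independently. Abort if some run has no private entry, which has probability at most $N2^{-\ell}=o(1)$. Select one private entry per run.

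Draw uniform tables $F$, and obtain $f$ by two kinds of shift.

1. In the $j$-th table of every sweep, add $\omega_j$ times the vector of the first $d$ address bits.
2. To the selected entry of each run, add $\sum_j\omega_jy_j$, where the vectors $y_j\in\mathbb F_2^d$ depend on the run and are chosen next.

For an early leak $\lambda$, let $e_{\lambda,j}$ be the coefficient of $\omega_j$ that the first kind of shift contributes to its noiseless value. This coefficient is determined by the skeleton. Choose $y_j$ so that $\langle\phi_\lambda,y_j\rangle=e_{\lambda,j}$ for every early leak of the run that follows its selected lookup. There are at most $k$ such leaks, and their probe vectors $\phi_\lambda$ are distinct, so the system is solvable.

For these leaks the two shifts cancel. The remaining early leaks precede every shifted lookup of their run. No early leak involves the selected entry of another run. Hence all early leaks have the same noiseless values under $f$ as under $F$, and we sample them directly. The shifts are independent of $F$, so $f$ is uniform and independent of the skeleton and the free bits.

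A late leak has noiseless value $\langle Z_\lambda,\omega\rangle+o_\lambda$, where $o_\lambda$ is its value under $F$ and $Z_\lambda$ is affine in the free bits. Only the first kind of shift contributes to the linear part.

We show that the affine map to $(Z_\lambda)_\lambda$ is onto. As before, fix a run, a coordinate $j$, and a non-empty set $\mathcal L$ of late leaks. If the last leak of $\mathcal L$ is in the first cycle, choose the first leak-free sweep. Otherwise, the $\Lambda$ steps ending at that leak contain at least $k+1$ complete sweeps, and we choose a leak-free one.

The probe vectors of the members of $\mathcal L$ after the chosen sweep have a non-zero sum $\phi$. The first $d$ address bits $u$ of its $j$-th block are free, and they contribute exactly $\langle\phi,u\rangle$ to $\sum_{\lambda\in\mathcal L}Z_\lambda[j]$. This proves surjectivity.

Finally, assign one input sample to each late leak and draw the free bits uniformly subject to matching the sample vectors. Output each label plus $o_\lambda$, and output uniform bits for unflagged probes. The first quiz of every run is late, so both conditions of Definition 2 follow as in Step 5 of A.3. ∎

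### A.5 Proof of Theorems 3 and 4

For Theorem 3, the learner runs in time at most $n^C$, where the integer $C$ depends only on the learner and on $c_1,c_2,c_3$. Use Setting I with $k$ from Lemma 3. Since $B\ge\Delta$ and $Kd\le\log n$, Lemma 1 places all balanced instances in $\mathcal C(n,\rho,\eta,\mu)$ for large $n$.

For the dimension in Lemma 3, we have $n^{O(1)}=2^{O(\sqrt\ell\log\ell)}\le2^{\ell^\xi}$. By Lemma 2 and the hardness assumption, for all large $n$ the worst-case number of long episodes exceeds
$$2^gN/10=\Omega\big(n^{1-14\kappa}/(\rho\eta\mu^2)\big).$$
Each long episode has more than $n/4$ steps, and $14\kappa<c$. This proves Theorem 3.

For Theorem 4, choose $C$ so that the learner runs in time $n^C$ whenever $\rho,\eta,\mu\ge1/n$. Take $H$ as in Lemma 4. By Lemma 1, the balanced instances of Setting II belong to $\mathcal C(n,1/4,\ell^{-H-2},\ell^{-H-2})$.

In case (a), take $\ell=\lfloor n^{c/(48(H+2))}\rfloor$, so that $n^{O(1)}=\ell^{O(1)}$. In case (b), take $\ell=\lceil(\log n)^{2/\xi}\rceil$ and $c'=3(H+2)/\xi$, so that $n^{O(1)}\le2^{\ell^\xi}$.

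In both cases the instances lie in the required class. Lemmas 2 and 4 force $\Omega(2^w)=\Omega(n^{1-c/2})$ long episodes, which gives both bounds. ∎

### A.6 Proof of Theorem 2

We define an RDP for each $\theta\in\{0,1\}$. Let $g=\lfloor\log(1/\rho)\rfloor$. Begin with a corridor of $n-2M-5$ states, the last $g$ of which toss fair coins.

If all coins are heads, the process reaches a *gate*. The gate emits *rare* with probability $\eta$ and moves to state $(\theta,1)$. Otherwise it emits *common* and moves to a sink. The first tail instead leads to a *dispatcher*, which names a uniformly random state $(i,j)\in\{0,1\}\times[M+1]$ and moves there.

For $j\le M$, state $(i,j)$ emits $(j,\mathit{go})$ with probability $1/2+(-1)^i\mu$ and moves to $(i,j+1)$. Otherwise it emits $(j,\mathit{halt})$ and moves to the sink. State $(i,M+1)$ emits *end*, pays $1$ for action $i$, and moves to the sink. All other rewards are zero. Apart from the pairs $(0,j),(1,j)$, different states use disjoint observations.

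There are $n$ states. The gate is reached with probability $2^{-g}\in[\rho,2\rho)$. Through the dispatcher, each $(i,j)$ is reached with probability at least $1/(4M+4)$, and the sink with probability at least $1/8$, all within $n$ steps. Non-zero observation probabilities are at least $\eta$. States $(0,j)$ and $(1,j)$ differ by at least $\mu$ on a one-step trace, and all other pairs differ by at least $1/4$. So both RDPs are in the class.

The history that passes the gate with *rare* and then sees $M$ times *go* is possible in both RDPs. There, an $\epsilon$-optimal policy plays $\theta$ with probability above $1/2$. A learner therefore identifies $\theta$ with error at most $\delta$.

Only episodes longer than $n/2$ steps can carry information about $\theta$. Suppose the learner uses at most $N$ of them. Give it their complete observation sequences in advance, and also reveal $\theta$ whenever one of them reaches $(\theta,M+1)$ through the gate. This data suffices to simulate the interaction.

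Given *rare*, the Hellinger affinity between the two laws of one such episode is
$$\sum_{j=1}^M(1/4-\mu^2)^{j/2}\ \ge\ \sum_{j=1}^M2^{-j}(1-4j\mu^2)\ \ge\ 1-9\mu^2.$$
Without conditioning, it is at least $1-18\rho\eta\mu^2$.

Affinity is multiplicative over independent episodes, and the two errors of any test sum to at least half the squared affinity. Hence
$$2\delta\ge\tfrac12(1-18\rho\eta\mu^2)^{2N}\ge\tfrac12\exp(-72N\rho\eta\mu^2).$$
This gives the bound on $N$, and each of these episodes costs more than $n/2$ steps. ∎

### A.7 Proof of Lemma 5

Let $\alpha=\mu/16$. From a given state, at most $2(|A|/\eta)^D$ non-empty traces of length at most $D$ are possible. Each has probability at most $1/|A|$. By Bernstein's inequality, a view estimated from $m$ independent traces has error above $\alpha$ with probability at most

$$4(|A|/\eta)^D\exp(-m|A|\alpha^2/3)\le\delta/(16E).\tag{3}$$

We also have $e^{-m}\le\delta/(16E)$.

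A trace is assigned to a bucket before that trace is generated. So, as long as earlier decisions are correct, each bucket receives independent traces from the target of its edge. By (3), all of the at most $E+1$ estimates are $\alpha$-accurate, except with probability $\delta/8$. Estimates of the same state are then within $\mu/8$, and estimates of distinct states are at least $7\mu/8$ apart. Thus all decisions are correct, and at most $Em$ episodes contribute to buckets.

Run $\lceil20Em/\rho\rceil$ episodes, and fix an edge leaving $q$ with observation $s$. Except with probability $e^{-m}$, at least $10Em$ episodes visit $q$ within $n$ steps. Of these, at least $9Em\ge\lceil8m|A|/\eta\rceil$ arrive at $q$ along resolved edges.

Consider the first such arrival in each episode. Whatever the past, it is followed by $s$ with probability at least $\eta/|A|$. So, except with probability $e^{-m}$, at least $m$ of the first $\lceil8m|A|/\eta\rceil$ arrivals are followed by $s$. The edge is then resolved. A union bound over edges completes the proof. ∎

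### A.8 Proof of Lemma 6

An episode uses any given true edge in its first $n+1$ steps with probability at least $\rho\eta/|A|$. By Chernoff bounds and (3), with probability at least $1-\delta/4$, the true automaton is an admissible candidate and all its empirical views are $\alpha$-accurate.

Scores are antisymmetric. It therefore suffices to show that $\tau$ has positive score against every non-isomorphic admissible rival. Condition on a sample $X_1$ for which $\tau$ is a candidate with $\alpha$-accurate views. This fixes the views of all candidates. We need only consider rivals labelled by possible observations, since no others can be admissible. There are at most $E$ possible observations.

*Counting rivals.* The views within a candidate are more than $\mu/2$ apart. So agreement is a partial bijection between the states of $\tau$ and those of a rival. Give each agreeing rival state the name of its partner, and name the others from a fixed set of $n$ extra names.

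Treat the initial state as an additional edge, used once per episode, that enters position $0$. Each automaton is now a subset of a universe of at most $4n^2E+2n\le2E^3$ edges. Let $j\ge1$ be the size of the symmetric difference between the rival and $\tau$. Up to isomorphism, at most $(2E^3)^j$ rivals have a given $j$.

*Counting disagreements.* Suppose both automata are admissible. Each edge in the symmetric difference is used at least $m$ times by its own automaton. At each use, the states disagree immediately before or immediately after it, since otherwise the edge would belong to both automata. A position is charged at most four times, by two steps of two automata. So the number $G$ of disagreeing positions is at least $jm/4$.

*One comparison.* Fix a rival, and omit any position at which it is undefined. Whether a position disagrees, and which trace is tested there, are determined by the past. Given the past, the score $z$ in (2) for $\tau$ has mean at least $\mu/8-\alpha=\alpha$ and variance at most $1/|A|$. It differs from its mean by at most $1$. With $\zeta=|A|\alpha/2\le1$,
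$$\mathbb E[e^{-\zeta z}\mid\text{past}]\le e^{-\zeta\alpha+\zeta^2/|A|}=e^{-|A|\alpha^2/4}.$$

Split the positions by their residue $r$ modulo $D$. Within a class, scores depend on disjoint windows. Let $S_r$ and $G_r$ be the total score and the number of disagreements in class $r$. Iterated conditioning gives
$$\mathbb E\exp\big(-\zeta S_r+|A|\alpha^2G_r/4\big)\le1.$$
Write $S=\sum_rS_r$. By convexity, $\mathbb E\exp\big((-\zeta S+|A|\alpha^2G/4)/D\big)\le1$. Markov's inequality then yields
$$\Pr[S\le0\text{ and }G\ge jm/4]\le\exp\left(-\frac{j|A|\alpha^2m}{16D}\right)\le(\delta/E)^{jC_0/4096}.$$

Multiplying by $(2E^3)^j$ and summing over $j\ge1$ gives at most $\delta/4$ for $C_0$ large enough. ∎

### A.9 Proof of Theorem 1

The tournament uses $O(m|A|/(\rho\eta))=\widetilde O(1/(\rho\eta\mu^2))$ episodes. State merging uses $O(Em/\rho)=\widetilde O(n/(\rho\eta\mu^2))$ episodes. It runs in polynomial time, since each empirical view is supported on at most $mD$ traces. By Lemmas 5 and 6, it remains to compute a policy from $\tau$ with failure probability at most $\delta/2$.

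Each fresh episode contains a given state-action pair with probability at least $\rho/|A|$. Hence, except with probability $\delta/4$, $\widetilde O(N_\epsilon)$ episodes provide
$$\left\lceil\frac{8R_{\max}^2\ln(8n|A|/\delta)}{\epsilon^2(1-\gamma)^6}\right\rceil$$
independent outcomes of every pair.

Let $Q^*$ be the optimal action-value function of the MDP on transducer states, and let $\hat{\mathcal T}$ be the empirical Bellman optimality operator. Hoeffding's inequality gives $\|\hat{\mathcal T}Q^*-Q^*\|_\infty\le\epsilon(1-\gamma)^2/4$, except with probability $\delta/4$.

Since $\hat{\mathcal T}$ is a $\gamma$-contraction, its fixed point is within $\epsilon(1-\gamma)/4$ of $Q^*$. Value iteration therefore finds, in polynomial time, an estimate within $\epsilon(1-\gamma)/2$ of $Q^*$.

A policy that is greedy for an estimate with error $e$ loses at most $2e/(1-\gamma)$ in every state [Singh and Yee, 1994, Corollary 2]. So the greedy policy is $\epsilon$-optimal for this MDP. Composing it with $\tau$ gives an $\epsilon$-optimal policy for the RDP [Ronca and De Giacomo, 2021, Lemma 1]. ∎
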